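# A Short Convergence Proof for Bi-directional Adaptive Communication

Claude

*Autonomous unpublished manuscript*

**Abstract**

PROCRASTINATOR (Avdiukhin et al., 2021) is a distributed variant of SGD in which the clients and the server stay silent until their accumulated errors become large. On smooth nonconvex problems with heterogeneous data, it converges at rate $O(1/\sqrt{NT}+1/T^{2/3})$. The hard step in its analysis is to control stored gradients of unbounded age, and the original proof does so by cutting each client's history into intervals between uploads. We replace this argument by a two-line observation about a single iteration. The resulting proof is self-contained, gives the same three-term bound, and covers all values of the four trigger parameters.

## 1. Introduction

When a model is trained over a slow network, sending a gradient can cost more than computing it. We consider $N$ clients and one server that jointly solve

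$$\min_{\mathbf x\in\mathbb R^d} f(\mathbf x),\qquad f(\mathbf x)=\frac1N\sum_{i=1}^N f_i(\mathbf x),$$

where client $i$ can sample stochastic gradients of $f_i$.

In PROCRASTINATOR, the server replaces the gradient of a silent client by the last one that client uploaded, called its *drift*. The client adds up the resulting errors and uploads when their sum crosses a threshold. The server postpones broadcasts by a similar rule.

The two thresholds behave differently in the analysis. A client's threshold depends on its current gradient, so its error is easy to bound. The server's threshold depends on the drifts, which may be arbitrarily old. One must therefore rule out that a single large drift is reused for many iterations. This note gives a direct way to do so.

### 1.1. Related Works

Two lines of research are relevant.

**(i) Error feedback.** Analyzing a corrected sequence that takes plain gradient steps goes back to perturbed iterate analysis (Mania et al., 2017). It was developed for error feedback by Stich et al. (2018), Karimireddy et al. (2019) and Stich & Karimireddy (2020). Our identity (6) and Lemma 2 follow these works. The step size is tuned as in Koloskova et al. (2020, Lemma 17). We prove these steps in full but claim no novelty for them.

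**(ii) Triggered communication.** LAG (Chen et al., 2018) reuses gradients that change slowly. LENA (Shokri Ghadikolaei et al., 2021) triggers uploads by the accumulated error. LENA broadcasts in every iteration, so it has no server error to control.

The closest work is Avdiukhin et al. (2021), to whom the algorithm, the theorem and the overall plan of the analysis are due. Theirs is the only earlier proof we know. Our comparisons refer to the 2021 text, as we have not seen the full text of the later version presented at OPT 2022.

### 1.2. Our contributions

We give a simpler proof of the main result of Avdiukhin et al. (2021, Theorem 5).

**Theorem 1** (Informal, see Theorem 5). *For a smooth objective with bounded noise and controlled heterogeneity, and for any trigger parameters, PROCRASTINATOR with a suitable step size satisfies*

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(\mathbf x^{(t)})\|^2=O\left(\frac1{\sqrt{NT}}+\frac1{T^{2/3}}\right).$$

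To bound the drifts, the original proof partitions time at each client's random upload times and unrolls the error over each interval. It then applies Cauchy–Schwarz, divides by the interval length, treats endpoints and empty intervals separately, and reassembles the pieces.

We need none of these steps. After any iteration, *a client's drift is either its current gradient, or its current gradient minus the change in its error* (Lemma 3). The client trigger already bounds that error, so upload times and the age of the drift never enter the proof.

Our statement makes two corrections to the printed one. Appendix B shows that corrections are necessary.

- The first entry of the printed step size lacks a factor $1/\sqrt T$, which the original balancing equation requires. We restore it.
- The printed constants omit the server parameters $C$ and $D$, because the original proof uses the server trigger as if $C=1$ and $D=0$. We allow all $C,D\ge0$. For $C\le1$ and $D=0$, our constants $c_1,c_2$ are exactly the original ones.

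## 2. Preliminaries

A bar denotes an average over clients: $\bar{\mathbf v}=\operatorname{avg}_i\mathbf v_i=\frac1N\sum_i\mathbf v_i$. Let $\mathbf g_i^{(t)}$ be the stochastic gradient that client $i$ samples at $\mathbf x^{(t)}$, and let $\mathbb E_t$ be expectation conditioned on all samples before iteration $t$. We set $F=f(\mathbf x^{(0)})-\inf f$ and assume $0<F<\infty$. The assumptions are those of the original analysis.

**Assumption A.** *The gradient $\nabla f$ is $L$-Lipschitz.*

We use the standard consequence $f(\mathbf y+\mathbf h)\le f(\mathbf y)+\langle\nabla f(\mathbf y),\mathbf h\rangle+\frac L2\|\mathbf h\|^2$ (Nesterov, 2004, Lemma 1.2.3).

**Assumption B.** *Given the past, the samples $\mathbf g_1^{(t)},\dots,\mathbf g_N^{(t)}$ are independent, with*

$$\mathbb E_t\,\mathbf g_i^{(t)}=\nabla f_i(\mathbf x^{(t)}),\qquad \mathbb E_t\|\mathbf g_i^{(t)}-\nabla f_i(\mathbf x^{(t)})\|^2\le\sigma^2.$$

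The original paper invokes independence inside its proof, and we list it explicitly.

**Assumption C.** *There are $\alpha,\beta\ge0$ such that, for all $i$ and $\mathbf x$,*

$$\|\nabla f_i(\mathbf x)-\nabla f(\mathbf x)\|^2\le\alpha\|\nabla f(\mathbf x)\|^2+\beta.$$

We measure each sequence by its mean square, and denote the quantity to be bounded by $G$:

$$M(\mathbf v)=\frac1T\sum_{t=0}^{T-1}\operatorname{avg}_i\mathbb E\|\mathbf v_i^{(t)}\|^2,\qquad G=\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(\mathbf x^{(t)})\|^2.$$

For a sequence without a client index, the average over $i$ is omitted.

## 3. Algorithm and Analysis

### 3.1. Algorithm

The parameters are a step size $\gamma>0$ and thresholds $A,B,C,D\ge0$. Client $i$ keeps an error $\mathbf e_i$ and a drift $\mathbf d_i$. The server keeps an error $\mathbf r$ and a drift $\mathbf u$. All four start at zero.

**Algorithm 1** (PROCRASTINATOR). For $t=0,\dots,T-1$:

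*Each client $i$* samples $\mathbf g_i^{(t)}$ and sets

$$\mathbf e_i^{(t+1/2)}=\mathbf e_i^{(t)}+\mathbf g_i^{(t)}-\mathbf d_i^{(t)},\tag{1}$$

$$(\mathbf e_i^{(t+1)},\mathbf d_i^{(t+1)})=\begin{cases}(\mathbf 0,\ \mathbf g_i^{(t)})&\text{if }\|\mathbf e_i^{(t+1/2)}\|^2\ge A\|\mathbf g_i^{(t)}\|^2+B\quad\text{(upload)},\\ (\mathbf e_i^{(t+1/2)},\ \mathbf d_i^{(t)})&\text{otherwise}.\end{cases}\tag{2}$$

*The server* sets

$$\mathbf r^{(t+1/2)}=\mathbf r^{(t)}+\bar{\mathbf d}^{(t)}-\mathbf u^{(t)}+\big(\bar{\mathbf e}^{(t+1/2)}-\bar{\mathbf e}^{(t+1)}\big),\tag{3}$$

$$(\mathbf r^{(t+1)},\mathbf u^{(t+1)})=\begin{cases}(\mathbf 0,\ \bar{\mathbf d}^{(t+1)})&\text{if }\|\mathbf r^{(t+1/2)}\|^2\ge C\|\bar{\mathbf d}^{(t)}\|^2+D\quad\text{(broadcast)},\\ (\mathbf r^{(t+1/2)},\ \mathbf u^{(t)})&\text{otherwise},\end{cases}\tag{4}$$

$$\mathbf x^{(t+1)}=\mathbf x^{(t)}-\gamma\mathbf u^{(t)}-\gamma\big(\mathbf r^{(t+1/2)}-\mathbf r^{(t+1)}\big).\tag{5}$$

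This is Algorithm 2 of Avdiukhin et al. (2021), written as a recursion. Indeed, $\mathbf e_i^{(t+1/2)}-\mathbf e_i^{(t+1)}$ is the uploaded error if client $i$ uploads, and is zero otherwise. Likewise, the bracket in (5) is $\mathbf r^{(t+1/2)}$ at a broadcast and zero otherwise.

### 3.2. Convergence Analysis

Let $\xi^{(t)}=\mathbf r^{(t)}+\bar{\mathbf e}^{(t)}$ be the total error. Substituting (1) and (3) into (5) cancels both drifts and leaves

$$\mathbf x^{(t+1)}=\mathbf x^{(t)}-\gamma\big(\bar{\mathbf g}^{(t)}+\xi^{(t)}-\xi^{(t+1)}\big).$$

Thus $\mathbf y^{(t)}:=\mathbf x^{(t)}-\gamma\xi^{(t)}$ satisfies

$$\mathbf y^{(0)}=\mathbf x^{(0)},\qquad \mathbf y^{(t+1)}=\mathbf y^{(t)}-\gamma\bar{\mathbf g}^{(t)}.\tag{6}$$

The usual descent computation for this sequence, given in Appendix A, yields the following.

**Lemma 2.** *Under Assumptions A and B,*

$$(1-L\gamma)\,G\le\frac{2F}{\gamma T}+\frac{L\gamma\sigma^2}{N}+L^2\gamma^2M(\xi).$$

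To bound $M(\xi)$ we must control the drifts. The next lemma takes the place of the interval decomposition.

**Lemma 3.** *For every client $i$ and iteration $t$,*

$$\|\mathbf d_i^{(t+1)}\|\le\|\mathbf g_i^{(t)}\|+\|\mathbf e_i^{(t)}\|+\|\mathbf e_i^{(t+1)}\|.$$

*Proof.* If the client uploads, then $\mathbf d_i^{(t+1)}=\mathbf g_i^{(t)}$. Otherwise, (1) and (2) give $\mathbf d_i^{(t+1)}=\mathbf d_i^{(t)}=\mathbf g_i^{(t)}+\mathbf e_i^{(t)}-\mathbf e_i^{(t+1)}$. □

Now the gradients control the client errors, these two control the drifts, and the drifts control the server error. Appendix A chains these bounds to obtain the following.

**Lemma 4.** *Let $\kappa=\max(1,C)$ and*

$$c_1=6\kappa(1+A)(1+\alpha),\qquad c_2=6\kappa\big((1+A)(\beta+\sigma^2)+B\big)+D.$$

*Under Assumptions B and C, $M(\xi)\le\frac73(c_1G+c_2)$.*

Suppose that $\gamma\le 1/(2L\sqrt{c_1})$. Then $\frac73c_1L^2\gamma^2\le\frac7{12}$, and $L\gamma\le\frac14$ because $c_1\ge6$. Inserting Lemma 4 into Lemma 2 leaves at least $(1-\frac14-\frac7{12})G=G/6$ on the left, so

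$$G\le\frac{12F}{\gamma T}+\frac{6L\gamma\sigma^2}{N}+14c_2L^2\gamma^2.\tag{7}$$

Balancing these terms gives the main result.

**Theorem 5.** *Let Assumptions A–C hold, let $A,B,C,D\ge0$ and $T\ge1$, and take $c_1,c_2$ from Lemma 4. Run Algorithm 1 with*

$$\gamma=\min\left(\sqrt{\frac{2FN}{L\sigma^2T}},\ \left(\frac{F}{c_2L^2T}\right)^{1/3},\ \frac1{2L\sqrt{c_1}}\right),$$

*where an entry with zero denominator is $+\infty$. Then*

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(\mathbf x^{(t)})\|^2\le17\,\frac{\sqrt{LF}\,\sigma}{\sqrt{NT}}+26\left(\frac{FL\sqrt{c_2}}{T}\right)^{2/3}+24\,\frac{FL\sqrt{c_1}}{T}.$$

*As a function of $N$ and $T$, this is $O(1/\sqrt{NT}+1/T^{2/3})$. For $T=\Omega(N^3)$ it is the distributed SGD rate $O(1/\sqrt{NT})$.*

One can also keep the original constants in the step size for arbitrary fixed $C$ and $D$, provided $\sigma^2+\beta+B>0$. That step size, with $1/\sqrt T$ restored, is $O(T^{-1/3})$. Hence (7) applies for large $T$ and again gives $O(1/\sqrt{NT}+1/T^{2/3})$.

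## 4. Conclusion

The convergence of PROCRASTINATOR can be proved without tracking when anyone communicates. A silent client's error update expresses its old gradient through the current gradient and two consecutive errors, which the trigger keeps bounded. With this observation, the standard error-feedback computation proves the theorem for all trigger parameters.

## A. Convergence Proof

All expectations below are finite. Each update selects one of finitely many linear combinations of the current variables and gradients, and Assumptions A–C give $\mathbb E_t\|\mathbf g_i^{(t)}\|^2=O(1+\|\mathbf x^{(t)}\|^2)$. So all variables are square integrable by induction, while $f$ grows at most quadratically.

**Proof of Lemma 2.** By Assumption B, $\bar{\mathbf g}^{(t)}$ has conditional mean $\nabla f(\mathbf x^{(t)})$ and conditional variance at most $\sigma^2/N$. Smoothness and (6) give

$$\begin{aligned}\mathbb E_tf(\mathbf y^{(t+1)})&\le f(\mathbf y^{(t)})-\gamma\langle\nabla f(\mathbf y^{(t)}),\nabla f(\mathbf x^{(t)})\rangle+\frac{L\gamma^2}2\left(\|\nabla f(\mathbf x^{(t)})\|^2+\frac{\sigma^2}N\right)\\&\le f(\mathbf y^{(t)})-\frac\gamma2(1-L\gamma)\|\nabla f(\mathbf x^{(t)})\|^2+\frac{L\gamma^2\sigma^2}{2N}+\frac{L^2\gamma^3}2\|\xi^{(t)}\|^2.\end{aligned}$$

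The second line uses $-2\langle\mathbf a,\mathbf b\rangle\le\|\mathbf a-\mathbf b\|^2-\|\mathbf b\|^2$ and $\|\nabla f(\mathbf y^{(t)})-\nabla f(\mathbf x^{(t)})\|\le L\gamma\|\xi^{(t)}\|$. Take expectations, sum over $t<T$, use $f(\mathbf y^{(0)})-\mathbb Ef(\mathbf y^{(T)})\le F$, and divide by $\gamma T/2$. □

**Proof of Lemma 4.** We repeatedly use $\|\sum_{j=1}^k\mathbf a_j\|^2\le k\sum_{j=1}^k\|\mathbf a_j\|^2$. After each iteration, every squared error is either zero or below its threshold. Sum these bounds, and the square of Lemma 3, over $t\le T-2$. Since errors and drifts start at zero, we get

$$M(\mathbf e)\le A\,M(\mathbf g)+B,\qquad M(\mathbf r)\le C\,M(\mathbf d)+D,\qquad M(\mathbf d)\le3M(\mathbf g)+6M(\mathbf e).$$

Therefore

$$\begin{aligned}M(\xi)\le2M(\mathbf e)+2M(\mathbf r)&\le6C\,M(\mathbf g)+(2+12C)\,M(\mathbf e)+2D\\&\le14\kappa\big((1+A)M(\mathbf g)+B\big)+2D.\end{aligned}$$

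Finally, $\operatorname{avg}_i\|\nabla f_i\|^2=\|\nabla f\|^2+\operatorname{avg}_i\|\nabla f_i-\nabla f\|^2$, so Assumptions B and C give $M(\mathbf g)\le(1+\alpha)G+\beta+\sigma^2$. Substituting this proves the claim. □

**Proof of Theorem 5.** Call the three entries of the minimum $\gamma_1,\gamma_2,\gamma_3$. Since $\gamma\le\gamma_3$, inequality (7) applies. Using $1/\gamma\le1/\gamma_1+1/\gamma_2+1/\gamma_3$,

$$G\le\left(\frac{12F}{\gamma_1T}+\frac{6L\gamma_1\sigma^2}N\right)+\left(\frac{12F}{\gamma_2T}+14c_2L^2\gamma_2^2\right)+\frac{12F}{\gamma_3T},$$

where the first bracket is absent if $\sigma=0$ and the second if $c_2=0$. The three summands equal $12\sqrt2\,\sigma\sqrt{LF/(NT)}$, $26(FL\sqrt{c_2}/T)^{2/3}$ and $24FL\sqrt{c_1}/T$, and $12\sqrt2<17$. □

## B. Why the Printed Statement Needs Correction

These examples are not used in the proof. In each, $N=d=L=1$ and $A=B=\alpha=\beta=0$. The client then always uploads, so $d^{(t+1)}=g^{(t)}$ and $r^{(t+1/2)}=r^{(t)}+g^{(t)}-u^{(t)}$. The printed constants are $c_1=6$ and $c_2=6\sigma^2$.

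**The factor $1/\sqrt T$.** Let $f(x)=x^2/2$, $x^{(0)}=1$ and $C=D=0$, with independent uniform $\pm1$ noise. The algorithm is plain SGD, so $\mathbb E|x^{(t+1)}|^2=(1-\gamma)^2\,\mathbb E|x^{(t)}|^2+\gamma^2$. By induction, $\mathbb E|x^{(t)}|^2\ge\gamma/2$. Without the factor $1/\sqrt T$, the step size is $\Theta(T^{-1/3})$. Hence $G=\Omega(T^{-1/3})$, which violates the claimed rate.

**Dependence on $D$.** Let $f(x)=x^2/2$, $\sigma=C=0$ and $D>0$, and choose $0<x^{(0)}<\sqrt D/T$. The server is silent for all $T$ iterations, so the iterate does not move and $G=2F$. The printed bound would be $O(F/T)$.

**Dependence on $C$.** Let $\sigma=D=0$, $C=160^2$ and $x^{(0)}=0$. The printed step size is $\gamma=1/\sqrt{24}$. Consider the sequence

$$(a_0,\dots,a_{15})=(10,9,7,5,3,1,-1,-3,-5,-6,-6,-5,-5,-3,-1,0),$$

whose sum is zero. Set $f'(-10\gamma t)=a_t$ for $0\le t\le15$, interpolate linearly, and extend by constants. Then $f$ is bounded below, and it is $1$-smooth because $2/(10\gamma)<1$.

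The server broadcasts at $t=0$ and sets $u^{(1)}=10$. Up to the next broadcast, $x^{(t)}=-10\gamma t$ and $r^{(t+1/2)}=\sum_{s=1}^t(a_s-10)$. This error decreases strictly and reaches $-160$ at $t=15$. The threshold for its absolute value is $160|a_{t-1}|\ge160$, with equality at $t=15$.

The next broadcast therefore occurs at $t=15$, and it gives $x^{(16)}=u^{(16)}=d^{(16)}=r^{(16)}=0$. This is the initial state, so the run is periodic and $G\ge100/16$ for every $T$.
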